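\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Inst}{\operatorname{Inst}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dn}[1]{{\downarrow_{#1}}}
\newcommand{\suc}{\mathsf{s}}
\newenvironment{proofclaim}
  {\begin{list}{}{\setlength{\leftmargin}{1em}}\item\textbf{Proof of the claim.}}
  {\end{list}}

\title{Synthesis of Finite Complexity Orderings under Standard Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We prove that ground entailment is decidable for every finite set of
equality-free clauses that is saturated under ordered resolution, up to
standard redundancy, for all well-orderings extending a given partial
ordering. The given ordering must be well-founded and stable under
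substitution, and must have only ground expressions below a ground one.
It may compare atoms, or terms with a uniform lifting to atoms, and
clauses may be taken modulo an equational theory with a finitary
unification algorithm. Finite complexity is not assumed: an ordering
with this property is extracted from the saturated set. This strictly
extends a theorem of Chevalier and Kourjieh. For a fixed saturated set
and the empty equational theory we also obtain optimal complexity
bounds. If the given ordering is a multiset path ordering, ground
entailment is in coNP, and in P for Horn sets. If it is a lexicographic
or recursive path ordering, ground entailment is primitive recursive.
\end{abstract}

\section{Introduction}

Robinson's resolution rule~\cite{Rob65} can be used to preprocess a
theory as well as to refute it. When a set $S$ of clauses is saturated
under ordered resolution~\cite{BaGa01}, every ground consequence $C$ of
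$S$ has a proof whose atoms do not exceed those of $C$. Basin and
Ganzinger~\cite{BG01} turned this into a decision procedure for orderings
of \emph{finite complexity}, in which a ground term has finitely many
predecessors. Path orderings rarely have this property: if $f$ is above
$g$ in the precedence, then $f(a)$ is greater than every $g^n(a)$.
Chevalier and Kourjieh~\cite{CK12} dispensed with it for well-founded,
stable atom orderings in which $A\succ B$ implies
$\Var(B)\subseteq\Var(A)$. Their theorem assumes the termination of a
particular procedure, which has its own notion of redundancy. They left
backward subsumption, transitivity, equational theories and complexity
bounds to future work.

This paper weakens the hypotheses of that theorem and, for path
orderings, strengthens its conclusion. We keep the same conditions on
the ordering $\succ$. Theorem~\ref{th:main} states that ground entailment
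is decidable for every theory equivalent to a finite set that is
saturated, up to \emph{standard} redundancy, for all well-orderings
extending $\succ$. Thus backward subsumption is allowed. Clauses may be
taken modulo an equational theory with a finitary unification algorithm.
The ordering may also be an ordering on terms, lifted uniformly to atoms.
This covers transitivity, which we show to be out of reach of~\cite{CK12}
for every choice of ordering and of auxiliary symbols.

Theorem~\ref{th:complexity} concerns a fixed set as above, without
equational theory, when the comparisons in $\succ$ are justified by a
path ordering. Ground entailment is then primitive recursive. For the
multiset path ordering it is in coNP, and in P if the set is Horn. None
of these bounds can be improved. The route suggested in~\cite{CK12},
through the length of rewrite derivations, gives much weaker bounds:
these lengths are primitive recursive for the multiset path
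ordering~\cite{Hof92} and multiply recursive for the lexicographic
one~\cite{Wei95}.

\paragraph{Outline of this paper.}
Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:known}
recalls the earlier results. Section~\ref{sec:locality} relates
redundancy to locality, and Section~\ref{sec:saturation} extracts a
finite rewriting system from a saturated set. The two theorems are proved
in Sections~\ref{sec:decidability} and~\ref{sec:complexity}.
Section~\ref{sec:comparison} shows that the extension of~\cite{CK12} is
strict, and that saturation for one total ordering on ground atoms would
not suffice.

\section{Formal setting}\label{sec:setting}

\subsection{Basic notions}

\paragraph{Syntax.}
The signature is countable and has infinitely many constants. There is no
equality predicate. A \emph{clause} is a finite multiset of literals,
written $\Gamma\to\Delta$, where $\Gamma$ lists the atoms of the negative
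literals and $\Delta$ those of the positive ones. For a set $S$ of
clauses, $\Inst(S)$ is the set of all instances of its members, ground or
not.

\paragraph{Equations and unifiers.}
We fix a finite, possibly empty, set $E$ of equations between terms, and
identify terms and atoms that are equal modulo $E$. An expression is
\emph{ground} if it is equal to one without variables. We assume that $E$
has a \emph{finitary unification algorithm}: for each finite system of
equations over the whole signature, one can compute a finite complete set
of unifiers. Completeness refers to all the variables of the clauses or
rules at hand. Replacing variables by fresh constants, one can then also
decide whether two expressions are equal, and whether one is an instance
of the other. The empty theory and associativity-commutativity are
examples.

\paragraph{Entailment.}
We write $S\models C$ if every model of $E$ and $S$ satisfies the
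universal closure of $C$. A \emph{valuation} assigns truth values to
atoms, ground or not, viewed as propositional letters, and $\models_0$
denotes propositional entailment. Herbrand's theorem takes the form
\[
  S\models C \quad\text{iff}\quad \Inst(S)\models_0 C .
\]
Indeed, valuations are the interpretations of the predicates on the
algebra of terms modulo $E$, and any countermodel pulls back to this
algebra. For a set $\A$ of atoms, $S\vdash_\A C$ means that $C$ follows
propositionally from the members of $\Inst(S)$ whose atoms all lie in
$\A$.

\paragraph{Orderings.}
We treat two modes at once. In \emph{atom mode}, the only \emph{key} of
an atom is the atom itself. In \emph{term mode}, keys are terms, and the
keys of an atom are its arguments. We write $K(X)$ for the set of keys of
the atoms of $X$. A strict partial ordering $\succ$ on keys is
\emph{admissible} if
\begin{itemize}
\item it is well-founded;
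\item it is stable: $k\succ u$ implies $k\theta\succ u\theta$ for every
  substitution $\theta$;
\item every key below a ground key is ground.
\end{itemize}
For $E=\emptyset$ and a stable ordering, the last condition says that
$k\succ u$ implies $\Var(u)\subseteq\Var(k)$. The admissible atom
orderings are then exactly the orderings of~\cite{CK12}.

A \emph{completion} of $\succ$ is a well-ordering of all keys, ground or
not, that contains $\succ$. It need not be stable, so that variables
behave in it as new constants. Completions exist: compare keys by their
ordinal rank in $\succ$, and break ties by an enumeration. We fix one
completion $>_0$.

A (uniform) \emph{lifting} associates with each well-ordering $>$ of the
keys a well-ordering $>^a$ of the atoms, in such a way that $A>^aB$
implies:
\begin{description}
\item[(L1)] each key of $B$ is at most some key of $A$;
\item[(L2)] $A\theta>_1^aB\theta$, for every well-ordering $>_1$ of the
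  keys and every substitution $\theta$ such that $k\theta>_1u\theta$
  whenever $k\in K(A)$, $u\in K(A)\cup K(B)$ and $k>u$.
\end{description}
In atom mode we take ${>^a}={>}$. In term mode the main example is the
\emph{multiset lifting}. It compares the multisets of arguments, then the
predicate symbols in a fixed enumeration, and then the tuples of
arguments lexicographically.

By (L2) with $\theta$ the identity, whether $A>^aB$ holds is determined
by the comparisons $k>u$ with $k\in K(A)$ and $u\in K(A)\cup K(B)$. The
lifting is \emph{computable} if it can be decided from them, as in the
two examples.

\begin{center}
\fbox{\parbox{0.92\linewidth}{From now on we fix a theory $E$ with a
finitary unification algorithm, a mode, a lifting, and an admissible
ordering $\succ$ on keys.}}
\end{center}

\subsection{Resolution}

Take variable-disjoint copies $\Gamma\to\Delta,A_1,\dots,A_p$ and
$B_1,\dots,B_q,\Gamma'\to\Delta'$ of clauses of $S$, with $p,q\ge1$. Let
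$\mu$ range over the computed complete set of simultaneous unifiers of
all the $A_i$ and $B_j$. The clauses
$(\Gamma,\Gamma'\to\Delta,\Delta')\mu$ so obtained form the set $\Res(S)$
of \emph{resolvents}, which is finite if $S$ is. By completeness of the
sets of unifiers:
\begin{itemize}
\item[$(*)$] if $\Gamma\to\Delta,A,\dots,A$ and
  $A,\dots,A,\Gamma'\to\Delta'$ are in $\Inst(S)$, then
  $\Gamma,\Gamma'\to\Delta,\Delta'$ is in $\Inst(\Res(S))$.
\end{itemize}

\paragraph{Ordered resolution.}
Let $>$ be a well-ordering of the keys. Literals are compared by their
atoms using $>^a$, with $\neg A$ greater than $A$, and clauses are
compared by the multiset extension. An \emph{ordered inference} from $S$
has the form
\[
\frac{\Gamma\to\Delta,A,\dots,A\qquad A,\Gamma'\to\Delta'}
     {\Gamma,\Gamma'\to\Delta,\Delta'}
\]
where both premises are in $\Inst(S)$, the atoms of $\Gamma,\Delta$ are
smaller than $A$, and those of $\Gamma',\Delta'$ are at most $A$.

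\paragraph{Ground entailment problem.}
The \emph{ground entailment problem for $S$} asks, for a ground clause
$C$, whether $S\models C$. The set $S$ is not part of the input.

\section{Known decidable fragments}\label{sec:known}

All the results of this section are for $E=\emptyset$.

\subsection{McAllester's result}
McAllester~\cite{McA93} studied finite Horn sets whose ground
consequences can be proved using only subterms of the query and ground
subterms of the axioms. Their ground entailment problem is decidable in
polynomial time.

\subsection{Basin and Ganzinger's results}
Basin and Ganzinger~\cite{BG01} replaced the subterm relation by a term
ordering, and derived the corresponding locality property from saturation
up to redundancy. They obtained decidability when the ordering has finite
complexity with computable sets of predecessors, and also when each
maximal atom of each clause contains all the variables of the clause.
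They showed that saturation alone is not enough. The treatment of a
partial ordering through its total extensions, and the use of
transitivity as an example, go back to their work.

\subsection{Chevalier and Kourjieh's result}
The procedure of~\cite{CK12} works with an admissible atom ordering. It
records comparisons between atoms as rewriting rules, and discards a
resolvent if it can be proved using only atoms reachable from its own by
these rules. If the procedure terminates, it returns a finite equivalent
set in which every ground consequence has a proof of that kind. Ground
entailment is then decidable. We take from~\cite{CK12} the idea of
replacing the ordering by a finite rewriting system contained in it.

\subsection{Lynch and Miner's results}
Lynch and Miner~\cite{LM23} showed that quantifier instantiation in an
SMT solver is complete for sets saturated up to subsumption and
tautologies, for suitable selection functions. Their procedure halts if a
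single greatest literal is selected in each clause, or if all maximal
literals are selected and the ordering has type $\omega$. Their
polynomial bound for Horn clauses assumes that each atom has polynomially
many predecessors.

\section{Locality and redundancy}\label{sec:locality}

We use the standard redundancy criterion of Bachmair and
Ganzinger~\cite{BaGa01}.

\begin{definition}[Saturated sets]
Let $>$ be a well-ordering of the keys. An ordered inference from $S$ is
\emph{redundant} if one of its premises follows propositionally from
members of $\Inst(S)$ smaller than that premise, or if its conclusion
follows propositionally from members of $\Inst(S)$ smaller than the
second premise. The set $S$ is \emph{saturated for $>$} if all ordered
inferences from $S$ are redundant. It is \emph{$\succ$-saturated} if it
is saturated for every completion of $\succ$.
\end{definition}

Deleting tautologies and subsumed clauses, forward or backward, complies
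with this criterion for all completions at once. Moreover, an atom that
is not maximal in its clause for an atom ordering $\succ$ is not maximal
in any instance, for any completion. So a fair run of ordered resolution
and factoring with these deletions, without selection, produces a
$\succ$-saturated set.

The next lemma is, in essence, the link between saturation and locality
found in~\cite{BG01}. Its proof is the model construction
of~\cite{BaGa01}, started from a partial valuation. We write $[C]_>$ for
the set of atoms that are at most some atom of $C$ for $>^a$.

\begin{lemma}\label{lem:local}
For a well-ordering $>$ of the keys, the following are equivalent.
\begin{enumerate}
\item $S$ is saturated for $>$.
\item For every initial segment $\A$ of $>^a$ and every clause $C$ with
  atoms in $\A$, $S\models C$ implies $S\vdash_\A C$.
\item $S\vdash_{[C]_>}C$ for every $C\in\Inst(\Res(S))$.
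\end{enumerate}
\end{lemma}

\begin{proof}
$(1)\Rightarrow(2)$. Assume $S\not\vdash_\A C$. Some valuation of $\A$
falsifies $C$ and satisfies the instances of $S$ with atoms in $\A$. We
extend it by transfinite induction along $>^a$, keeping true every
instance whose atoms all have a value. This will give $S\not\models C$.
The invariant passes to limits because clauses are finite.

Let $A$ be the least atom without a value, and suppose that neither value
of $A$ preserves the invariant. Among the instances with atoms at most
$A$, let $C_1$ be the least one that fails when $A$ is false, and $C_2$
the least one that fails when $A$ is true. Then
\[
  C_1=\Gamma\to\Delta,A,\dots,A,\qquad C_2=A,\Gamma'\to\Delta',
\]
where the atoms of $\Gamma,\Delta$ are smaller than $A$ and the clause
$\Gamma\to\Delta$ is false. These are the premises of an ordered
inference. By minimality, neither follows from smaller instances. When
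$A$ is true, the conclusion is false and all instances smaller than $C_2$
are true. So the inference is not redundant, which contradicts (1).

$(2)\Rightarrow(3)$. Instances of resolvents are consequences of $S$.

$(3)\Rightarrow(1)$. Consider an ordered inference on an atom $A$. If $A$
occurs in $\Delta'$, the second premise is a tautology and the inference
is redundant. Otherwise let $C$ be the conclusion with all remaining
occurrences of $A$ deleted. By $(*)$, $C\in\Inst(\Res(S))$. All atoms of
$[C]_>$ are smaller than $A$. By (3), $C$ follows from instances smaller
than the second premise, and so does the conclusion.
\qed
\end{proof}

\begin{definition}[Rewriting at the root]
For a set $\R$ of rules $l\to r$, we write $l\theta\to_\R r\theta$ for
every rule and every substitution $\theta$. Rules are not applied to
proper subterms. We write $U\dn{\R}$ for the set of expressions reachable
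from a set $U$ in zero or more steps. A \emph{rewriting system} is a
finite set of rules $l\to r$ between keys with $l\succ r$.
\end{definition}

The following lemma extends Lemma~2 of~\cite{CK12}. It says that the
ordering $\to_\R^+$ has finite complexity.

\begin{lemma}\label{lem:finite}
If $\R$ is a rewriting system and $U$ is a finite set of ground keys,
then $U\dn{\R}$ is a finite set of ground keys, computable from $\R$ and
$U$.
\end{lemma}

\begin{proof}
Let $k$ be a ground key, $l\to r$ a rule, and $\mu$ a member of the
complete set of unifiers of $l$ and $k$. Since $k=l\mu\succ r\mu$, the
key $r\mu$ is ground. Any $\theta$ with $l\theta=k$ is an instance of
such a $\mu$, and then $r\theta=r\mu$. Thus $k$ has finitely many
successors, which are ground and computable. As $\to_\R$ is contained in
$\succ$, it is well-founded, and K\"onig's lemma applies.
\qed
\end{proof}

\section{Saturation}\label{sec:saturation}

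In this section $S$ is finite. The redundancy proofs of a
$\succ$-saturated set may depend on the instance and on the completion.
We show that finitely many proofs suffice, and that they remain valid for
well-orderings that respect only finitely many rules of $\succ$. As in
the ground confluence test of Martin and Nipkow~\cite{MN90}, we
distinguish cases according to the equalities and the order among
finitely many expressions. In each case we use a completion that puts as
few keys as possible below these expressions.

\begin{definition}[Critical clauses]
The resolvents of $S$ are \emph{critical}. If $D$ is critical and $\mu$
belongs to the computed complete set of unifiers of two distinct keys of
$D$, then $D\mu$ is critical.
\end{definition}

\begin{lemma}\label{lem:critical}
There are finitely many critical clauses. Every instance of a resolvent
has the form $D\theta$, with $D$ critical and $\theta$ injective on
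$K(D)$.
\end{lemma}

\begin{proof}
The clause $D\mu$ has fewer distinct keys than $D$, and there are
finitely many choices of $\mu$. This gives finiteness. If $\theta$
identifies two keys of a critical clause $D$, then $D\theta$ is an
instance of some $D\mu$. The second statement follows by induction on the
number of keys.
\qed
\end{proof}

An \emph{arrangement} of a clause $D$ is an enumeration
$\alpha=(k_1,\dots,k_n)$ of $K(D)$, without repetition, such that
$k_i\succ k_j$ implies $i>j$. Every clause has one. The \emph{level} of
an arbitrary key $u$ is the least $i$ with $u\preceq k_i$, or $n+1$ if
there is none. Let $>_\alpha$ compare keys by level, and keys of equal
level by $>_0$.

If $u\succ u'$, the level of $u$ is at least that of $u'$. Hence
$>_\alpha$ is a completion. The key $k_i$ has level $i$ and is the
greatest key of that level. Therefore
\begin{equation}\label{eq:level}
  k_i>_\alpha u\quad\text{iff}\quad
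  u\neq k_i\text{ and }u\preceq k_j\text{ for some }j\le i .
\end{equation}

\begin{definition}[Certificates]
A \emph{witness} for $D$ and $\alpha$ is a finite set
$W\subseteq\Inst(S)$, with atoms in $[D]_{>_\alpha}$, such that
$W\models_0D$. Its \emph{rules} are the pairs $k\to u$ with $k\in K(D)$,
$u\in K(D)\cup K(W)$ and $k\succ u$. A \emph{certificate} of $S$ consists
of one witness for each critical clause and each of its arrangements. The
rules of these witnesses form the rewriting system of the certificate.
\end{definition}

\begin{proposition}\label{prop:certificate}
A finite set $S$ is $\succ$-saturated if and only if it has a
certificate. If $\R$ is the rewriting system of a certificate, then $S$
is saturated for every well-ordering of the keys that contains $\to_\R$.
\end{proposition}

\begin{proof}
Let $S$ be $\succ$-saturated, let $D$ be critical, and let $\alpha$ be an
arrangement of $D$. We have $S\models D$. Lemma~\ref{lem:local}(2) for
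$>_\alpha$, together with propositional compactness, gives a witness.

It remains to prove the last statement. It implies the converse, since
every completion contains $\to_\R$. Let $>$ be a well-ordering containing
$\to_\R$. We check condition (3) of Lemma~\ref{lem:local}. By
Lemma~\ref{lem:critical}, it is enough to consider $D\theta$ with $D$
critical and $\theta$ injective on $K(D)$.

Enumerate $K(D)$ as $\alpha=(k_1,\dots,k_n)$ so that
$k_1\theta<\dots<k_n\theta$. If $k_i\succ k_j$, then $k_i\to k_j$ is a
rule of every witness for $D$, so $k_i\theta>k_j\theta$ and $i>j$. Thus
$\alpha$ is an arrangement. Let $W$ be its witness. We claim that
\begin{equation}\label{eq:transfer}
  k_i>_\alpha u\ \text{ implies }\ k_i\theta>u\theta,
  \qquad\text{for all }u\in K(D)\cup K(W).
\end{equation}
By~\eqref{eq:level}, $u\ne k_i$ and $u\preceq k_j$ for some $j\le i$. If
$u=k_j$, then $j<i$ and $u\theta<k_i\theta$. If $u\prec k_j$, then
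$k_j\to u$ is in $\R$, and $u\theta<k_j\theta\le k_i\theta$. This
proves~\eqref{eq:transfer}.

Let $B$ be an atom of $W$. Some atom $A$ of $D$ satisfies $A=B$ or
$A>_\alpha^aB$. In the second case, \eqref{eq:transfer} and (L2) give
$A\theta>^aB\theta$. So the atoms of $W\theta$ lie in $[D\theta]_>$.
Finally $W\theta\subseteq\Inst(S)$ and $W\theta\models_0D\theta$.
\qed
\end{proof}

A saturated presentation, when one exists, is reached by resolution. Put
$S_0=S$ and $S_{i+1}=S_i\cup\Res(S_i)$.

\begin{lemma}\label{lem:reach}
If a finite set $S$ is equivalent to a finite $\succ$-saturated set, then
some $S_i$ is $\succ$-saturated.
\end{lemma}

\begin{proof}
We use Lee's theorem~\cite{Lee67}: if a set of propositional clauses
entails a clause $C$ that is not a tautology, then resolution derives
from it a clause whose literals all occur in $C$. Let $S'$ be finite,
$\succ$-saturated and equivalent to $S$. Apply the theorem to $\Inst(S)$
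and each non-tautological $C\in S'$. By $(*)$, for $i$ large enough, each
such $C$ contains all the literals of some member of $\Inst(S_i)$. The
same then holds for the instances of $C$. Hence $S'\vdash_\A C'$ implies
$S_i\vdash_\A C'$, for all $\A$ and $C'$. So condition (2) of
Lemma~\ref{lem:local} passes from $S'$ to $S_i$, for every completion.
\qed
\end{proof}

\begin{figure}
\centering
\parbox{0.92\linewidth}{
\begin{description}
\item[Input:] A finite set $S$ of clauses.
\item[Initialization:] Fix an effective enumeration $W_0,W_1,\dots$ of
  the finite sets of clauses, and let $n=0$.
\item[Search step:] Compute $S_n$. For each $i\le n$, test whether a
  certificate of $S_i$ can be formed from $W_0,\dots,W_n$. If so, return
  $S_i$ and the rewriting system of this certificate.
\item[Iteration:] Otherwise increase $n$ and repeat the search step.
\end{description}}
\caption{Saturation procedure}\label{fig:procedure}
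\end{figure}

\begin{proposition}\label{prop:procedure}
Assume that $\succ$ is decidable and that the lifting is computable. The
procedure of Fig.~\ref{fig:procedure} is effective, and it terminates if
and only if $S$ is equivalent to a finite $\succ$-saturated set.
\end{proposition}

\begin{proof}
Critical clauses and their arrangements are computable.
By~\eqref{eq:level}, membership in $[D]_{>_\alpha}$ is decidable, so one
can test whether a set is a witness. The sets $S_i$ are finite and
equivalent to $S$. The statement on termination follows from
Proposition~\ref{prop:certificate} and Lemma~\ref{lem:reach}.
\qed
\end{proof}

\section{Decidability of the ground entailment problem}
\label{sec:decidability}

For a ground clause $C$, let $C\dn{\R}$ be the set of atoms whose keys
all lie in $K(C)\dn{\R}$.

\begin{proposition}\label{prop:locality}
Let $\R$ be the rewriting system of a certificate of $S$, and let $C$ be
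a ground clause. Then $S\models C$ if and only if $S\vdash_{C\dn{\R}}C$.
\end{proposition}

\begin{proof}
The implication from right to left is soundness. For the other one, let
$U=K(C)\dn{\R}$. Define a well-ordering $>$ by putting the keys of $U$
below all other keys, and ordering each of the two parts by $>_0$. In
general $>$ is not a completion. However, if $k\to_\R u$, then $k>_0u$,
and $k\in U$ implies $u\in U$. So $>$ contains $\to_\R$, and $S$ is
saturated for $>$ by Proposition~\ref{prop:certificate}.

By (L1), $C\dn{\R}$ is an initial segment of $>^a$. It contains the atoms
of $C$, so Lemma~\ref{lem:local}(2) applies.
\qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $E$ have a finitary unification algorithm. Let $\succ$ be an
admissible ordering on atoms, or an admissible ordering on terms used
with a lifting. Let $S$ be equivalent modulo $E$ to a finite
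$\succ$-saturated set $S'$. Then there is a finite rewriting system
$\R\subseteq{\succ}$ such that, for every ground clause $C$,
\[
  S\models C\quad\text{iff}\quad S'\vdash_{C\dn{\R}}C ,
\]
and the ground entailment problem for $S$ is decidable. If $S$ is finite,
$\succ$ is decidable and the lifting is computable, then such a pair
$(S',\R)$ can be computed from $S$.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:certificate} and~\ref{prop:locality} give $\R$ and
the equivalence. By Lemma~\ref{lem:finite}, the atoms of $C\dn{\R}$ whose
predicate occurs in $S'$ form a finite computable set. For each clause of
$S'$ and each assignment of such atoms to its literals, we decide by
unification whether the result is an instance of that clause. It remains
to test one finite propositional entailment. The last statement follows
from Proposition~\ref{prop:procedure}.
\qed
\end{proof}

\section{Complexity of the ground entailment problem}
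\label{sec:complexity}

From now on $E=\emptyset$.

\subsection{Upper bounds}

A \emph{path ordering} $\succ_p$ (recursive path ordering with status,
see~\cite{Der87}) is given by a well-founded strict precedence and a
status, multiset or lexicographic, for each symbol. We number the
arguments of a lexicographic symbol in the order in which they are
compared. Let $\sim$ be equality up to permutations of the arguments of
multiset symbols, and let $\succsim_p$ be the union of $\succ_p$ and
$\sim$. A variable is greater than no term, and
$l=f(l_1,\dots,l_k)\succ_pr$ holds if and only if
\begin{itemize}
\item $l_i\succsim_pr$ for some $i$; or
\item $r=h(r_1,\dots,r_n)$, $l\succ_pr_j$ for all $j$, and either $f$ is
  above $h$ in the precedence, or $f=h$ and $(l_1,\dots,l_k)$ is greater
  than $(r_1,\dots,r_k)$ in the extension of $\succ_p$ modulo $\sim$
  given by the status of $f$.
\end{itemize}
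This ordering is admissible, is compatible with $\sim$, and puts every
term above its proper subterms. It is a \emph{multiset} or a
\emph{lexicographic} path ordering if all symbols have that status.

\begin{definition}\label{def:bounded}
The ordering $\succ$ is \emph{bounded by} $\succ_p$ in either of the
following cases.
\begin{enumerate}
\item $k\succ u$ implies $k\succsim_pu$. In atom mode, predicate symbols
  are treated here as function symbols.
\item We are in atom mode, and $A\succ B$ implies that for each argument
  $r$ of $B$ there is an argument $l$ of $A$ with $l\succsim_pr$.
\end{enumerate}
\end{definition}

The next lemma counts reachable terms rather than rewriting steps, as is
done for memoised recursive programs in~\cite{Mar03}. Its first claim is
in the spirit of dependency pairs~\cite{AG00}. The gain over the bounds
on derivation length comes from rewriting only at the root: the arguments
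then evolve by rules with shallower left-hand sides.

\begin{lemma}\label{lem:count}
Let $\R$ be a finite set of rules $l\to r$ with $l\succsim_pr$. There is
a primitive recursive function $\varphi$ such that
$|U\dn{\R}|\le\varphi(|U|)$ for every finite set $U$ of ground terms
closed under subterms. If $\succ_p$ is a multiset path ordering, then
$\varphi$ can be taken to be a polynomial.
\end{lemma}

\begin{proof}
Variables have height $0$, constants have height $1$, and any other term
is one higher than its highest argument. Let $F$ be the set of symbols of
$\R$, and let $m\ge1$ bound the height of the right-hand sides. Let
$\R_d$ consist of all rules $l\to r$ over $F$ with $l\succsim_pr$, where
$l$ has height at most $d$ and $r$ has height at most $m$. Let $\cl_d(U)$
be the least superset of $U$ closed under subterms and under
$\to_{\R_d}$.

Below, $U$ ranges over the finite subterm-closed sets of ground terms. An
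operator on these sets is \emph{tame} if the size of its value is bounded
by a nondecreasing primitive recursive function of $|U|$. For a multiset
path ordering we require a polynomial. Tame operators are closed under
composition and finite union. Since $\R\subseteq\R_d$ for some $d$, it
suffices to show by induction on $d$ that $\cl_d$ is tame. The only rules
of $\R_0$ are $x\to x$, so $\cl_0(U)=U$. Let $d\ge1$.

Let $G(U)$ be the set of terms $r\theta$, where $r$ is a term over $F$ of
height at most $m$ and $\theta$ maps its variables into $U$. This set
contains $U$, is closed under subterms, and has size polynomial in $|U|$.
It contains every $\R_d$-successor of a term of $U$, because
$\Var(r)\subseteq\Var(l)$ in each rule.

A rule $f(l_1,\dots,l_k)\to h(r_1,\dots,r_n)$ of $\R_d$ is
\emph{descending} if $f$ is above $h$ in the precedence. It is
\emph{horizontal} if $f=h$ and $(l_1,\dots,l_k)$ is greater than or
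equivalent to $(r_1,\dots,r_k)$ for the status of $f$.

\paragraph{\textbf{Claim 1.}}
Every term of $\cl_d(U)$ is reachable from $U$ by descending and
horizontal rules.

\begin{proofclaim}
Let $H$ be the set of terms all of whose subterms, including the term
itself, are so reachable. It contains $U$ and is closed under subterms.
Let $l\to r$ be in $\R_d$ and $l\theta\in H$. We show that
$r\theta\in H$. A subterm of $r\theta$ is either a subterm of $l\theta$,
or of the form $r'\theta$ with $r'$ a non-variable subterm of $r$. In the
second case $l\succsim_pr'$. Take a minimal subterm $l'$ of $l$ with
$l'\succsim_pr'$. It is not a variable, and none of its arguments is
$\succsim_pr'$. By the definition of $\succ_p$, the rule $l'\to r'$ of
$\R_d$ is descending or horizontal. Since $l'\theta$ is reachable, so is
$r'\theta$.
\end{proofclaim}

For $f\in F$, let $L^f(U)$ be the subterm closure of the set of terms
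reachable from $U$ by horizontal rules with root $f$.

\paragraph{\textbf{Claim 2.}}
The operator $L^f$ is tame.

\begin{proofclaim}
Let $V=\cl_{d-1}(U)$. Suppose first that $f$ has multiset status. In a
horizontal rule, each $r_j$ satisfies $l_i\succsim_pr_j$ for some $i$,
and $l_i\to r_j$ is in $\R_{d-1}$. Along a derivation from $U$, all
arguments therefore stay in $V$. Hence $L^f(U)\subseteq G(V)$, and the
induction hypothesis applies.

Suppose now that $f$ has lexicographic status and arity $k$, so that a
primitive recursive bound is enough. The \emph{index} of a horizontal
rule is the least $i$ with $l_i\not\sim r_i$, in which case
$l_i\succ_pr_i$, or $k+1$ if there is no such $i$. Define $L_i$ like
$L^f$, using only rules of index at least $i$. As in the multiset case,
$L_{k+1}(U)\subseteq G(V)$.

Let $i\le k$. A rule of index at least $i$ satisfies $l_i\succsim_pr_i$,
so $l_i\to r_i$ is in $\R_{d-1}$. Along a derivation from $U$ by such
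rules, the $i$th argument stays in $V$, never increases, and decreases
strictly at each step of index $i$. There are thus at most $|V|$ steps of
index $i$, and
\[
  L_i(U)\subseteq(L_{i+1}\circ G)^{|V|}\bigl(L_{i+1}(U)\bigr).
\]
Primitive recursive functions are closed under iteration. By downward
induction on $i$, the operator $L_1=L^f$ is tame.
\end{proofclaim}

Let $L(U)=U\cup\bigcup_{f\in F}L^f(U)$. Horizontal steps preserve the
root symbol, and descending steps lower it. A derivation as in Claim~1
thus has at most $|F|$ descending steps, and
\[
  \cl_d(U)\subseteq(L\circ G)^{|F|}\bigl(L(U)\bigr).
\]
This is a fixed composition of tame operators.
\qed
\end{proof}

\begin{theorem}\label{th:complexity}
Let $E=\emptyset$, and let $\succ$ be admissible and bounded by a path
ordering $\succ_p$. Let $S$ be a fixed finite set equivalent to a finite
$\succ$-saturated set.
\begin{enumerate}
\item The ground entailment problem for $S$ is primitive recursive.
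\item If $\succ_p$ is a multiset path ordering, the problem is in
  $\mathrm{coNP}$. If in addition $S$ is Horn, it is in $\mathrm{P}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Resolvents of Horn clauses are Horn. By Lemma~\ref{lem:reach} we may
therefore assume that $S$ is $\succ$-saturated. Let $\R$ be the rewriting
system of a certificate, and let $C$ be the input.

In case 1 of Definition~\ref{def:bounded}, Lemma~\ref{lem:count} bounds
the size of $K(C)\dn{\R}$, with $U$ the set of subterms of the keys of
$C$. In case 2, let $\R'$ consist of the rules $l\to r$ such that
$l\succsim_pr$, and $l$ and $r$ are arguments of the left and right sides
of a rule of $\R$. Let $U$ be the set of terms occurring in $C$. An atom
of $K(C)\dn{\R}$ either occurs in $C$, or has a predicate of $\R$ and
arguments in $U\dn{\R'}$. So we get a bound of the same kind.

Represent terms with maximal sharing. A rewriting step creates a bounded
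number of nodes. Hence the algorithm of Theorem~\ref{th:main} builds its
propositional problem in time polynomial in the sizes of $C$ and
$K(C)\dn{\R}$. Propositional entailment is in coNP. If $S$ is Horn, its
instances and the negations of the literals of $C$ form a Horn set, whose
satisfiability is decidable in polynomial time.
\qed
\end{proof}

\subsection{Lower bounds}

The bounds of Theorem~\ref{th:complexity} are optimal, and
Theorem~\ref{th:main} admits no general bound. We identify $n$ with the
term $\suc^n(0)$.

\begin{proposition}\label{prop:lower}
The following hold in atom mode, for finite $\succ$-saturated sets.
\begin{enumerate}
\item With $\succ$ a multiset path ordering, ground entailment is
  $\mathrm{coNP}$-hard for some set, and $\mathrm{P}$-hard for some Horn
  set.
\item For each primitive recursive $X\subseteq\mathbb N$ there are a
  lexicographic path ordering $\succ$, a Horn set $S$ and an atom $A(x)$
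  such that $n\in X$ iff $S\models A(n)$.
\item The same holds for each decidable $X$, with some admissible
  ordering $\succ$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The clauses $Q(x,y)\to P_1(x),P_2(x),P_3(x)$ and
$Q(x,y),P_i(x),P_i(y)\to$, for $i=1,2,3$, contradict the symmetric edge
relation $Q$ of a graph exactly when the graph is not 3-colourable. The
Horn clause $Q(x,y,z),P(x),P(y)\to P(z)$ expresses accessibility in path
systems, which is P-complete~\cite{Coo74}. Put $Q$ at the top of the
precedence. The greatest atom of each instance then occurs only
negatively, so there is no ordered inference.

(2) By~\cite{MR67}, each primitive recursive function is computed by a
program built from assignments $x_i:=0$, $x_i:=x_j$, $x_i:=x_i+1$ and
loops. A loop repeats a block as many times as the value of a given
register on entry. Take such a program with registers
$\bar x=x_1,\dots,x_k$ and nesting depth $e$ that, started on
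$(n,0,\dots,0)$, ends with $x_1=0$ iff $n\in X$.

Number the instructions of each block backwards, from its length down to
$1$. Give each block a \emph{prefix}, which is a list of terms. The main
block has the empty prefix. The body of the loop numbered $j$ in a block
with prefix $w$ has prefix $w,2j-1,y$, where $y$ is a new variable. Write
$\langle u;\bar x\rangle$ for the atom $P(u,0,\dots,0,\bar x)$, in which
the list $u$ is padded with zeros to length $2e+1$. Instruction $j$ of a
block with prefix $w$ is translated as follows. An assignment that turns
$\bar x$ into $\bar x'$ gives the transition
\[
  \langle w,2j;\bar x\rangle\Rightarrow\langle w,2j-2;\bar x'\rangle .
\]
A loop on $x_i$ whose body has length $b$ gives
\begin{align*}
  \langle w,2j;\bar x\rangle
    &\Rightarrow\langle w,2j-1,x_i;\bar x\rangle,\\
  \langle w,2j-1,\suc(y);\bar x\rangle
    &\Rightarrow\langle w,2j-1,y,2b;\bar x\rangle,\\
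  \langle w,2j-1,0;\bar x\rangle
    &\Rightarrow\langle w,2j-2;\bar x\rangle .
\end{align*}
The body ends in $\langle w,2j-1,y,0;\bar x\rangle$, which is
$\langle w,2j-1,y;\bar x\rangle$ by the padding convention. No two
left-hand sides have a common instance. The transitions therefore run the
program deterministically from $\langle 2b_0;\bar x\rangle$, where $b_0$
is the length of the main block, to an atom $\langle 0;\bar x'\rangle$.

Let $S$ contain the clause $B'\to B$ for each transition
$B\Rightarrow B'$, and the clause $\to\langle0;0,x_2,\dots,x_k\rangle$.
Then $n\in X$ iff $S\models\langle 2b_0;n,0,\dots,0\rangle$. In each
transition the first argument that changes is replaced by a proper
subterm, and no variable is introduced. So $B\succ B'$ in the
lexicographic path ordering with $P$ above $\suc$ and $0$. The greatest
atom of each instance occurs only positively, and there is no ordered
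inference.

(3) Fix a machine deciding $X$. Take a program as above that never
modifies $x_2$ and $x_3$. It first runs an empty loop on each of them and
sets the other registers to $0$. It ends with $x_1=0$, $1$ or $2$,
according to whether the machine has accepted $x_2$, has rejected it, or
is still running after $x_3$ steps. Add the transition
\[
  \langle0;2,x_2,x_3,\dots,x_k\rangle\Rightarrow
  \langle 2b_0;2,x_2,\suc(x_3),\dots,x_k\rangle
\]
and define $S$ as before. Then $n\in X$ iff
$S\models\langle 2b_0;0,n,0,\dots,0\rangle$.

An infinite derivation, from any atom, would use the new transition
infinitely often. Between two uses the program runs from start to end.
Its first two loops can be completed only if $x_2$ and $x_3$ are
numerals, and its result is then correct. As $x_3$ grows, this result
eventually differs from $2$. So there is no infinite derivation, and the
transitive closure of the instances of the transitions is an admissible
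ordering. For this ordering there is again no ordered inference.
\qed
\end{proof}

\section{Comparison with existing works}\label{sec:comparison}

The hypothesis of the main theorem of~\cite{CK12} implies that of
Theorem~\ref{th:main}, in atom mode with $E=\emptyset$. Indeed, let
$(S',\R)$ be the output of their procedure. Each ground consequence $C$
of $S'$ satisfies $S'\vdash_{C\dn{\R}}C$ \cite[Proposition~2]{CK12}.
Replacing variables by fresh constants extends this to non-ground
consequences. Each atom of $C\dn{\R}$ is at most an atom of $C$ for
$\succ$. So condition (2) of Lemma~\ref{lem:local} holds for every
completion, and $S'$ is $\succ$-saturated. In particular,
Theorem~\ref{th:complexity} applies to the sets of~\cite{CK12} whenever
their ordering is bounded by a path ordering.

Term mode covers theories that atom mode does not, even if auxiliary
symbols are allowed. Let $\mathit{Tr}$ consist of the clause
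$T(x,y),T(y,z)\to T(x,z)$.

\begin{proposition}\label{prop:strict}
In term mode with the multiset lifting, $\mathit{Tr}$ is
$\succ$-saturated for every admissible $\succ$. On the other hand, let
$S$ be a finite set that entails the same clauses over $T$ and constants
as $\mathit{Tr}$. Then $S$ is not $\succ$-saturated for any admissible
atom ordering, and so it is never an output of the procedure
of~\cite{CK12}.
\end{proposition}

\begin{proof}
Fix a well-ordering of the terms, and consider an ordered inference from
$\mathit{Tr}$ in which no premise is a tautology. We only compare
multisets of arguments, so by symmetry we may take the premises to be
\[
  T(a,b),T(b,c)\to T(a,c)\qquad\text{and}\qquad
  T(a,c),T(c,d)\to T(a,d).
\]
We have $b\ne a$ and $d\ne c$. Comparing $T(a,c)$ with $T(b,c)$ and
$T(a,d)$ gives $b<a$ and $d<c$. So $T(b,d)$ is smaller than $T(a,c)$. The
conclusion follows from $T(b,c),T(c,d)\to T(b,d)$ and
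$T(a,b),T(b,d)\to T(a,d)$, whose atoms are all smaller than $T(a,c)$.
This proves the first statement.

Suppose now that $S$ is $\succ$-saturated in atom mode, and let $\R$ be
the rewriting system of a certificate. Take distinct constants
$c_0,c_1,\dots$ that occur neither in $S$ nor in $\R$. By compactness,
some valuation $M$ satisfies $\Inst(S)$ and makes $T(c_i,c_j)$ true
exactly when $i<j$. By Lemma~\ref{lem:finite} and renaming of constants,
there is a finite set $\B$ of atoms $B(x,y)$, containing no $c_i$, such
that for $i\ne j$
\[
  \{T(c_i,c_j),T(c_j,c_i)\}\dn{\R}=\{B(c_i,c_j)\mid B\in\B\}.
\]
By Ramsey's theorem we may pass to a subsequence of the constants such
that $M(B(c_i,c_j))=M(B(c_0,c_1))$ for all $i<j$ and $B\in\B$.

Let $n\ge2$ bound the number of literals in a clause of $S$, and let
\[
  C\;=\;T(c_0,c_1),\dots,T(c_{n-1},c_n)\to T(c_0,c_n).
\]
Read indices modulo $n+1$. Every atom of $C\dn{\R}$ has the form
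$B(c_i,c_{i+1})$ with $B\in\B$ and $0\le i\le n$. Put
$v(B(c_i,c_{i+1}))=M(B(c_0,c_1))$.

Any $n$ or fewer expressions $B(c_i,c_{i+1})$ leave some index $i$
unused. Rotate $c_0,\dots,c_n$ so that this index becomes $n$. Each pair
that is used becomes increasing, so $v$ gives each of these expressions
the value that $M$ gives to its rotation. Applied to two expressions for
the same atom, this shows that $v$ is well defined. Applied to an
instance of $S$ with atoms in $C\dn{\R}$, it shows that $v$ satisfies the
instance, since its rotation is again an instance of $S$. But $v$ makes
each $T(c_i,c_{i+1})$ true, and gives $T(c_0,c_n)$ the value
$M(T(c_1,c_0))$, which is false. Thus $S\not\vdash_{C\dn{\R}}C$ although
$S\models C$. This contradicts Proposition~\ref{prop:locality}.
\qed
\end{proof}

When the ordering has finite complexity, Basin and Ganzinger need
saturation for only one total ordering on ground atoms. Without finite
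complexity the quantification over completions cannot be dropped. The
next proposition shows that their undecidability result persists for an
admissible ordering of a standard kind.

\begin{proposition}\label{prop:kbo}
There are a finite Horn set $S$ and a Knuth--Bendix ordering $\succ$,
total on ground terms, with the following properties. Every ordered
inference between ground instances of $S$ is redundant for $\succ$, using
ground instances only, and the ground entailment problem for $S$ is
undecidable.
\end{proposition}

\begin{proof}
We use a single unary predicate, which we omit, and compare atoms by
their arguments. Give $\suc$ weight $0$ and put it at the top of a
well-ordered precedence. Give all other symbols weight $1$. The resulting
Knuth--Bendix ordering~\cite{KB70} is admissible. It compares ground
terms by weight, then by root symbol, and then lexicographically by
arguments.

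Fix a two-counter machine for which it is undecidable whether a given
configuration leads to the configuration $(0,0,0)$~\cite{Min67}. States
are numerals. A transition is a pair $(\gamma,\gamma')$ of triples. For
the first counter it has one of the forms
\[
  \bigl((i,x,y),(j,\suc(x),y)\bigr),\quad
  \bigl((i,\suc(x),y),(j,x,y)\bigr),\quad
  \bigl((i,0,y),(j,0,y)\bigr),
\]
and likewise for the second. In every ground instance, $\gamma$ and
$\gamma'$ have the same total weight. Let $q$ and $r$ have arity $4$. The
set $S$ contains the clause (M) and, for each transition, the clauses (F)
and (B):
\begin{align*}
  &\text{(M)}& q(u,z_1,z_2,z_3)&\to r(v,z_1,z_2,z_3),\\
  &\text{(F)}& q(u,\gamma)&\to q(\suc(u),\gamma'),\\
  &\text{(B)}& r(\suc(v),\gamma)&\to r(v,\gamma').
\end{align*}

In a ground instance of (F) the positive atom is the greater one. In a
ground instance of (B) it is the negative one. An ordered inference
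therefore resolves (F) with (M) on an atom $q(\suc(u),\gamma')$, or (M)
with (B) on an atom $r(\suc(v),\gamma)$. Here the letters denote ground
terms and triples. In both cases the conclusion is
$q(u,\gamma)\to r(v,\gamma')$, and it has two derivations, one through
each of these two intermediate atoms.

The two $q$-atoms involved have equal weight, and so do the two
$r$-atoms. Hence both $q$-atoms are greater than both $r$-atoms, or
conversely. The resolved atom exceeds both atoms of the conclusion, so it
is the greatest of the four. The other derivation uses only the remaining
three atoms, and the inference is redundant.

If a configuration $\gamma_0$ leads to $(0,0,0)$, then (F) and (M) give
$S\models q(0,\gamma_0)\to r(0,0,0,0)$. If it does not, make
$q(u,\gamma)$ and $r(v,\gamma)$ true exactly when $\gamma$ is a
configuration reachable from $\gamma_0$. This valuation satisfies
$\Inst(S)$ and falsifies that clause.
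\qed
\end{proof}

\section{Conclusion}

A finite set that is saturated for all completions of an admissible
ordering depends on only finitely many rules of that ordering, and this
makes its ground entailment problem decidable. Because these rules act
only at the root, path orderings yield much smaller complexity bounds
than their derivation lengths suggest.

Our results allow a background equational theory, but not equality
literals, and they do not cover superposition. Two questions remain
without equality. The proof of Proposition~\ref{prop:kbo} uses a symbol
of weight zero, and we do not know whether, for a path ordering, it is
enough to be saturated for its total extensions that are themselves path
orderings over larger signatures. We also do not know whether order
locality in the sense of~\cite{BG01} implies decidability for an
admissible term ordering that treats free constants like variables, when
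saturation is not assumed.

\end{document}
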